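# A SHORT PROOF OF KARUSH'S THEOREM ON CHARACTERISTIC VECTORS OF A SYMMETRIC MATRIX

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $A$ be a symmetric operator on a real inner product space of finite dimension. Karush [4] proposed the following way of computing a characteristic vector of $A$. Fix an integer $s>1$ and a vector $x^0\ne0$. When $x^i$ is known, minimize the quotient $(x,Ax)/(x,x)$ over the span of $x^i,Ax^i,\dots,A^{s-1}x^i$, and scale the minimizing vector $x^{i+1}$ so that $x^{i+1}-x^i$ is orthogonal to $x^i$. Apart from the scaling, this is now called the restarted Lanczos method. Karush's main result [4, Theorem 2] is that the $x^i$ converge, in length as well as in direction, to a minimum characteristic vector of the smallest invariant subspace containing $x^0$. We give a short proof of the whole result, including its explicit formula for $x^{i+1}$. The full statement is in §4.

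The proof rests on one observation. If $y$ is the desired characteristic vector, of unit length and with $(x^0,y)>0$, then the numbers

$$w_i=\frac{(x^i,y)}{|x^i|^2}$$

never decrease. Since $w_i\le 1/|x^i|$, the nondecreasing lengths $|x^i|$ are bounded. The same inequality bounds the $w_i$, so that $w_{i+1}/w_i\to1$, and this turns out to force convergence in direction.

In [4] the two kinds of convergence need separate arguments. For the direction, the residuals are shown to tend to zero, and the higher characteristic values are then excluded by contradiction. For the length, a residual bound for the characteristic value is combined with an inductive estimate of the Lanczos polynomials to control an infinite product. None of these steps is needed here.

The later work known to us concerns directions and characteristic values, and leaves the lengths aside. Sorensen [7] proved convergence of a more general restarted method, assuming that the off-diagonal entries of the Lanczos matrices stay away from zero. Aishima [1] removed this assumption by using convergence properties of the Rayleigh-Ritz procedure drawn from Crouzeix, Philippe and Sadkane [2]. Knyazev [5, §§1.3, 1.4] gives a rate for every $s$ when the initial quotient already lies below the second characteristic value. With Skorokhodov he gives a sharp rate without that restriction for $s=2$, the gradient method of [3]. Zhuk [8] studies the asymptotic behavior in Hilbert space. (Our account of [1] and [8] relies on their abstracts.)

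Several of our ingredients are old. Lemma 1 is standard, and Lemma 3 is due to Lanczos [6] and Karush; both are proved below. That $x^{i+1}$ is a multiple of $q(A)x^i$, where the roots of $q$ are the unwanted Ritz values, is the principle of "exact shifts" in [7]. The growth of the numerator $(x^i,y)$ was noticed in [4, (16)]. What we have not found elsewhere is the monotonicity of $w_i$ and its use to obtain both kinds of convergence at once.

**2. Characteristic vectors relative to a subspace.** For $x\neq0$ write

$$\mu(x)=\frac{(x,Ax)}{(x,x)},\qquad \mathcal A_s(x)=\operatorname{span}(x,Ax,\dots,A^{s-1}x).$$

Let $\mathcal A(x)$ be the smallest invariant subspace containing $x$, and let $r(x)$ be its dimension. The first $r(x)$ of the vectors $x,Ax,A^2x,\dots$ form a basis of $\mathcal A(x)$, so $\mathcal A_s(x)$ has dimension $d=\min(s,r(x))$.

A nonzero vector $z$ in a subspace $\mathcal B$ is *characteristic relative to* $\mathcal B$, with value $\theta$, if

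$$(Av,z)=\theta\,(v,z)\qquad(v\in\mathcal B).\tag{1}$$

These are the characteristic vectors of the symmetric operator $\pi A$ on $\mathcal B$, where $\pi$ is the orthogonal projection on $\mathcal B$. Hence $\mathcal B$ has an orthogonal basis of them. We have $\theta=\mu(z)$, and the vectors belonging to the least value, called *minimum* characteristic vectors, are exactly those which minimize $\mu$ on $\mathcal B$. When $\mathcal B$ is invariant, (1) says that $Az=\theta z$.

LEMMA 1. *Let $x\ne0$ and $s\ge1$, and let $z$ be characteristic relative to $\mathcal A_s(x)$, with value $\theta$. Then for every polynomial $f$ of degree at most $s$,*

$$(f(A)x,z)=f(\theta)\,(x,z).\tag{2}$$

*Moreover $(x,z)\ne0$, and the $d$ characteristic values relative to $\mathcal A_s(x)$ are distinct.*

*Proof.* Taking $v=x,Ax,\dots,A^{s-1}x$ in (1) gives $(A^kx,z)=\theta^k(x,z)$ for $k\le s$, and (2) follows. If $(x,z)$ were zero, (2) would make $z$ orthogonal to $\mathcal A_s(x)$, hence to itself. A multiple value is therefore impossible, since one of its characteristic vectors would be orthogonal to $x$.

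**3. Two formulas for one step.** Fix $x\ne0$ and $s>1$, and denote the characteristic values relative to $\mathcal A_s(x)$ by

$$\nu=\theta_1<\theta_2<\dots<\theta_d .$$

By Lemma 1, exactly one minimum characteristic vector $x'$ satisfies $(x,x')=|x|^2$, that is, has the form $x+\eta$ with $(x,\eta)=0$. We call it the *successor* of $x$. Clearly $\mu(x')=\nu$ and $|x'|\ge|x|$.

LEMMA 2. *The successor satisfies*

$$\frac{x'}{|x'|^2}=q(A)\,\frac{x}{|x|^2},\qquad\text{where}\quad q(\lambda)=\prod_{j=2}^{d}\frac{\theta_j-\lambda}{\theta_j-\nu}.\tag{3}$$

*Proof.* The vector $q(A)x$ lies in $\mathcal A_s(x)$. By (2) it is orthogonal to the characteristic vectors belonging to $\theta_2,\dots,\theta_d$, so it equals $cx'$ for some scalar $c$. Since $q(\nu)=1$, (2) also gives $c|x'|^2=(x,x')=|x|^2$. This proves (3).

The second formula is part of Karush's statement, but plays no role in the proof of convergence. Suppose that $r(x)\ge s$. Starting from $p_0=1$, define the Lanczos vectors and polynomials by $\xi_j=p_j(A)x$ and

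$$p_{j+1}(\lambda)=\bigl(\lambda-\mu(\xi_j)\bigr)p_j(\lambda)-\frac{|\xi_j|^2}{|\xi_{j-1}|^2}\,p_{j-1}(\lambda)\qquad(0\le j<s),\tag{4}$$

the last term being absent for $j=0$. As $p_j$ is monic of degree $j$, we have $\xi_j\ne0$ for $j<s$, and the recursion makes sense. Put $\tau_j=|\xi_j|/|x|$.

LEMMA 3. *If $r(x)\ge s$, then $\nu$ is the least root of $p_s$, and*

$$x'=x+\sum_{j=1}^{s-1}\frac{p_j(\nu)}{\tau_j^2}\,\xi_j.\tag{5}$$

*Proof.* Suppose that $\xi_0,\dots,\xi_j$ are mutually orthogonal, where $j<s$. For $k<j$, (4) gives

$$(A\xi_j,\xi_k)=(\xi_j,A\xi_k)=(\xi_j,\xi_{k+1}),$$

which is $|\xi_j|^2$ for $k=j-1$ and zero otherwise. Thus (4) forms $\xi_{j+1}$ by subtracting from $A\xi_j$ its components along $\xi_0,\dots,\xi_j$. By induction, $\xi_0,\dots,\xi_{s-1}$ are an orthogonal basis of $\mathcal A_s(x)$, and $\xi_s$ is orthogonal to this space.

Now (2) with $f=p_s$ shows that $\theta_1,\dots,\theta_s$ are the roots of $p_s$. With $f=p_j$ it gives $(\xi_j,x')=p_j(\nu)|x|^2$, so (5) is the expansion of $x'$ in this basis.

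**4. The main theorem.** We now iterate, marking the quantities attached to $x^i$ with a superscript $i$. Let $\lambda_1$ be the least characteristic value of $A$ in $\mathcal A(x^0)$. Lemma 1, with $r(x^0)$ in place of $s$, shows that $\lambda_1$ is simple in this subspace and has there a unit characteristic vector $y$ with $(x^0,y)>0$.

THEOREM (Karush). *Let $A$ be a symmetric operator on a real inner product space of finite dimension, let $x^0\ne0$ and $s>1$, and let $x^{i+1}$ be the successor of $x^i$ for each $i\ge0$. Then $x^i$ converges to a positive multiple of $y$, and $\nu^i=\mu(x^{i+1})$ converges to $\lambda_1$.*

*Whenever $r(x^i)\ge s$, the number $\nu^i$ is the least root of $p_s^i$, and $x^{i+1}$ is given by (5) with $x=x^i$. If $r(x^m)\le s$ for some $m$, then $x^i=x^{m+1}$ for all $i>m$.*

*Proof.* All the subspaces $\mathcal A_s(x^i)$ lie in $\mathcal A(x^0)$, where $\lambda_1\le\mu\le\lambda_1+D$ for some constant $D>0$. In particular every $\theta_j^i$ lies between these bounds. Put $w_i=(x^i,y)/|x^i|^2$. Taking the inner product of (3) with $y$, we obtain

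$$w_{i+1}=q^i(\lambda_1)\,w_i=w_i\prod_{j=2}^{d^i}\left(1+\frac{\nu^i-\lambda_1}{\theta^i_j-\nu^i}\right).\tag{6}$$

Each factor is at least $1$, and $w_0>0$. So $w_i$, like $|x^i|$, is nondecreasing, and

$$0<w_0\le w_i\le\frac1{|x^i|}\le\frac1{|x^0|}.\tag{7}$$

Hence both $w_i$ and $|x^i|$ have finite positive limits. Let $L=\lim|x^i|$.

Keeping just one factor in (6), we find that

$$0\le\nu^i-\lambda_1\le D\left(\frac{w_{i+1}}{w_i}-1\right).\tag{8}$$

(If the product is empty, then $r(x^i)=1$, so $x^i$ is a characteristic vector of $A$. By (7) it is not orthogonal to $y$; thus $\nu^i=\lambda_1$, and (8) still holds.) The right side of (8) tends to zero, so $\nu^i\to\lambda_1$. Every limit point of the unit vectors $x^i/|x^i|$ therefore minimizes $\mu$ on $\mathcal A(x^0)$, and must be $y$ or $-y$. Since $(x^i,y)>0$, it is $y$. Thus $x^i\to Ly$.

The assertion for $r(x^i)\ge s$ is Lemma 3. If $r(x^m)\le s$, then $\mathcal A_s(x^m)$ is invariant, so $x^{m+1}$ is a characteristic vector of $A$ and is its own successor. The theorem is proved.

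The argument also yields an explicit bound which is not in [4]. By (7),

$$|x^0|\le|x^i|\le L\le\frac{|x^0|^2}{(x^0,y)} .$$

Thus over the whole iteration the length grows by a factor no greater than the secant of the angle between $x^0$ and $y$. This factor is attained when $r(x^0)\le s$, for then $x^1=Ly$ and $(x^0,x^1)=|x^0|^2$. The corresponding statements for a maximum characteristic vector follow on replacing $A$ by $-A$.
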